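\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\Luk}{\textnormal{\textsf{\L}}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\HL}{\mathcal{H}\Luk}
\newcommand{\HP}{\mathcal{H}\Pi}
\newcommand{\fus}{\mathbin{\&}}
\newcommand{\st}{\operatorname{st}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{convention}{Convention}[section]

\begin{document}
\title{Quadratic speed-up of derivations from premises by disjunction elimination in \L{}ukasiewicz and product logics with a hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozhemiachenko showed that Frege systems for finite-valued \L{}ukasiewicz logics simulate the general disjunction elimination rule in $O(n^2\log n)$ steps. He asked whether his bounds extend to infinite-valued logics and whether they can be improved. We determine the worst case for derivations from premises over all Frege systems which contain infinite-valued \L{}ukasiewicz or product logic and from which the rule can be removed at all. It is $\Theta(n^2)$ steps. The lower bound is unconditional. It holds in the expansions of both logics with the truth hedge of Esteva, Godo and Noguera, even if the simulating derivation may use nested disjunction elimination. We also prove it for derivations from premises in the non-commutative logic $\mathrm{psMTL}^r$, and for proofs without premises once a further connective is added to the hedge logics.
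\end{abstract}

\section{Introduction}
Frege systems, natural deduction and sequent calculi with cut are polynomially equivalent in classical logic~\cite{CR}. Bonet and Buss~\cite{BB} studied the degrees of the polynomials involved. They distinguished a \emph{nested} deduction rule, which closes assumptions in the reverse order of their opening, from a \emph{general} one, which operates on freely reusable sequents. A proof in $n$ steps becomes a Frege proof in $O(n\alpha(n))$ steps in the first case, where $\alpha$ is the inverse Ackermann function, and in $O(n^2)$ steps in the second.

\L{}ukasiewicz logics lack the usual deduction theorem but allow reasoning by cases. Kozhemiachenko~\cite{K} therefore replaced the deduction rule with disjunction elimination. For every finite-valued \L{}ukasiewicz logic $\Luk_k$ he obtained the bound $O(n\alpha(n))$ for the nested rule and $O(n^2\log n)$ for the general rule~\cite[Theorems 3.9, 3.10, 5.1 and 5.2]{K}. His translation uses a fixed formula which expresses that $A$ entails $B$. The infinite-valued \L{}ukasiewicz logic $\Luk_\infty$ and product logic $\Pi$ have no such formula. Two of the questions in~\cite[Section 6]{K} are whether the bounds survive in infinite-valued logics and whether the non-linear bounds can be improved.

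We show how far the bound for the general rule can be improved once it is extended to such logics. Throughout, complexity means the number of steps.

Our main result is a lower bound. Add to $\Luk_\infty$ or $\Pi$ a monotone unary connective `very true', axiomatised as by Esteva, Godo and Noguera~\cite{EGN}. Then some derivations from premises take $n$ steps with the general rule but need $\Omega(n^2)$ steps in the Frege system, even with the help of the nested rule (Theorem~\ref{lower}). We match this with an $O(n^2)$ simulation for every Frege system which contains $\Luk_\infty$ or $\Pi$ and from which the rule is removable (Theorem~\ref{upper}). The simulation covers $\Luk_\infty$, $\Pi$ and all $\Luk_k$. The lower bound uses the hedge, and we do not claim it for these three kinds of logics in their original languages.

We know of no earlier lower bound matching a quadratic simulation of this kind. For classical Frege systems, only linear lower bounds on the number of steps appear to be known (cf.~\cite{Buss,Jer}). There are exponential lower bounds for intuitionistic and substructural systems~\cite{Hru,Jal,AJ}, but they do not compare a Frege system with its extension by disjunction elimination.

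Several ingredients have predecessors. The criterion for removability in Definition~\ref{cases} is standard~\cite{CN}. Our simulation runs a derivation once for each of several thresholds, an idea used by Atserias, Galesi and Pudl\'ak~\cite{AGP} for the monotone sequent calculus. The thresholds themselves are modelled on the bounded depth axioms of intermediate logics. The lower bound is inspired by the fact that a sequence containing all permutations of $m$ letters as subsequences has length $\Omega(m^2)$~\cite{KK}. We force a Frege derivation to visit certain truth values in many different orders, and we use random expanders, as in~\cite{Pin}, to describe enough orders with linearly many premises.

The paper is organised as follows. Section~\ref{systems} defines the logics and calculi. Section~\ref{main} contains the simulation and the lower bound. Section~\ref{nopremises} treats proofs without premises, and Section~\ref{noncomm} transfers the lower bound to a non-commutative logic without hedges. Section~\ref{conclusion} lists open questions.

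\section{Infinite-valued logics: semantics and proof systems}\label{systems}
\begin{definition}
Formulas of $\Luk_\infty$ and $\Pi$ are built with $\wedge,\vee,\fus,\supset,\neg,\top$ and take values in $[0,1]$. In both logics $\wedge$ is $\min$, $\vee$ is $\max$, $\top$ is $1$, $\neg a$ is $a\supset0$, and $a\supset b=1$ when $a\leqslant b$. The remaining clauses are
\[
\begin{array}{lll}
\Luk_\infty:& a\fus b=\max(0,a+b-1),& a\supset b=1-a+b\ \text{ for }a>b;\\[2pt]
\Pi:& a\fus b=ab,& a\supset b=b/a\ \text{ for }a>b.
\end{array}
\]
A rule $P_1,\ldots,P_r/Q$ is \emph{valid} in a logic if every valuation which gives all $P_i$ the value $1$ gives $Q$ the value $1$.
\end{definition}

In the language of~\cite{K}, one reads $A\fus B$ as $\neg(A\supset\neg B)$ and $\top$ as $p\supset p$.

A \emph{Frege system} $\Fr$ is a finite set of schematic rules, axioms being the rules with $r=0$. An \emph{inference} is a substitution instance of a rule. A derivation from a set of premises $\Sigma$ is a sequence of formulas, each of which is in $\Sigma$ or follows from earlier ones by an inference. A \emph{proof} is a derivation from $\varnothing$. If a fixed rule is derivable in $\Fr$, then each of its instances costs $O(1)$ steps.

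We say that $\Fr$ \emph{contains} $\Luk_\infty$ (respectively, $\Pi$) if all rules valid in that logic are derivable in $\Fr$. The language of $\Fr$ may have additional connectives. Each of the two logics has a Frege system whose axioms are valid, whose only other rule is modus ponens, and which derives all its valid rules~\cite[Chapters 3 and 4]{Haj}. We call these systems $\HL$ and $\HP$.

\begin{definition}[Logics with a hedge~\cite{EGN}]
The systems $\HL^s$ and $\HP^s$ extend $\HL$ and $\HP$ with a unary connective $s$, the axioms $sA\supset A$ and $s\top$, and the rule
\[
\dfrac{(A\supset B)\vee C}{(sA\supset sB)\vee C}\quad(\mathrm{MON}).
\]
\end{definition}

The intended interpretations of $s$ are the non-decreasing functions with $s(a)\leqslant a$ and $s(1)=1$. Taking $sA\supset sB$ for $C$ shows that the rule $A\supset B/sA\supset sB$ is derivable.

\begin{definition}[$\Fr_\vee$, after~\cite{K}]
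The steps of $\Fr_\vee$ are sequents $\Gamma\Rightarrow A$, where $\Gamma$ is a finite set of formulas. Every $\{A\}\Rightarrow A$ is an initial sequent. For each inference $P_1,\ldots,P_r/Q$ of $\Fr$, the sequents $\Gamma_i\Rightarrow P_i$ yield $\bigcup_i\Gamma_i\Rightarrow Q$. The general disjunction elimination rule is\footnote{As printed in~\cite{K}, the rule deletes both $A$ and $B$ from all three sets, which would yield $\Rightarrow p$ from $\{p\}\Rightarrow p\vee p$ and $\{p\}\Rightarrow p$. We use the usual sound form.}
\[
\dfrac{\Gamma\Rightarrow A\vee B\qquad\Delta\Rightarrow C\qquad\Theta\Rightarrow C}{\Gamma\cup(\Delta\setminus\{A\})\cup(\Theta\setminus\{B\})\Rightarrow C}\quad(\vee_e).
\]
A derivation of $G$ from $\Sigma$ is a sequence of sequents, each initial or inferred from earlier ones, which ends with $\Gamma\Rightarrow G$ for some $\Gamma\subseteq\Sigma$.
\end{definition}

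\begin{definition}[$\Fr_{n\vee}$, after~\cite{K}]
A \emph{nested} derivation from $\Sigma$ is a finite object defined recursively. It is a sequence of formulas in which every member $C$ satisfies one of the following conditions, where $\Sigma'$ consists of $\Sigma$ and the earlier members.
\begin{enumerate}
\item $C$ belongs to $\Sigma'$ or follows from members of $\Sigma'$ by an inference of $\Fr$.
\item There is $A\vee B\in\Sigma'$, and $C$ is accompanied by nested derivations of $C$ from $\Sigma'\cup\{A\}$ and from $\Sigma'\cup\{B\}$. This is the rule $\vee_{ne}$. We call the two derivations its left and right \emph{branches}.
\end{enumerate}
Steps inside branches are counted. Frege derivations are a special case of nested ones.
\end{definition}

\begin{definition}\label{cases}
$\Fr$ is \emph{closed under cases} if for each of its rules $P_1,\ldots,P_r/Q$ and a new variable $z$, the rule $P_1\vee z,\ldots,P_r\vee z/Q\vee z$ is derivable in $\Fr$.
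\end{definition}

If $\Fr$ contains $\Luk_\infty$ or $\Pi$, these rules are derivable in $\Fr_\vee$. Closure under cases is therefore necessary for $\vee_e$ to be removable from all derivations. It holds for $\HL$, $\HP$ and all sound and implicationally complete systems for $\Luk_k$, since adding a disjunct in this way preserves validity. It also holds for $\HL^s$ and $\HP^s$, because MON already has a side disjunct.

\section{Main results}\label{main}
\subsection{Simulation of the general disjunction elimination rule}
\begin{convention}
In this subsection $\Fr$ contains $\Luk_\infty$ or $\Pi$, and `valid' means valid in both. Only finitely many valid rule schemas are used, so each application costs $O(1)$ steps. We also write $X\leqslant Y$ for the formula $X\supset Y$, and we put $X^0=\top$ and $X^{k+1}=X^k\fus X$.
\end{convention}

Given formulas $G,A_1,\ldots,A_N$ with $N\geqslant1$, define
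\[
V_{N+1}=G,\qquad W_{k,i}=A_i\vee(A_i\supset V_{k+1}),\qquad V_k=\bigwedge_{i=1}^NW_{k,i}\qquad(k=N,\ldots,0).
\]
More precisely, $V_k=R_{k,0}$, where $R_{k,N}=\top$ and $R_{k,i-1}=W_{k,i}\wedge R_{k,i}$. Thus $V_k$ has value $1$ exactly when every $A_i$ either has value $1$ or has value at most that of $V_{k+1}$.

\begin{lemma}\label{ladder}
The formulas $V_0$ and $G\supset V_k$ $(0\leqslant k\leqslant N+1)$ can be proved in $\Fr$ in $O(N^2)$ steps altogether.
\end{lemma}
\begin{proof}
Put $U=V_0$. For truth values $a,b$, the value $w=a\vee(a\supset b)$ satisfies $b\leqslant w\fus w$. Indeed, either $a\leqslant b$ and $w=1$, or $w\fus w\geqslant a\fus(a\supset b)=b$. It also satisfies $\neg w\leqslant\neg a\leqslant a\supset b\leqslant w$. The inequalities $b\leqslant w\fus w$ and $\neg w\leqslant w$ hold for $w=1$ and are preserved under minima. Hence downward induction on $i$ in $R_{k,i}$ gives proofs of
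\[
V_{k+1}\leqslant V_k\fus V_k\qquad\text{and}\qquad\neg V_k\leqslant V_k
\]
in $O(N)$ steps for each $k\leqslant N$. In $O(N)$ further steps we obtain, for all $k$, the formulas $V_{k+1}\leqslant V_k$, $G\leqslant V_k$ and $V_k\leqslant U$, and then $V_k\leqslant U^k$ by induction on $k$. From $V_N\leqslant U^N$ and $\neg V_N\leqslant V_N$ we get
\begin{equation}\label{positive}
\neg(U^N)\leqslant U^N.
\end{equation}

Next, for $0\leqslant k\leqslant N+1$ let
\[
P_{k,i}=U\vee(A_i\supset V_k),\qquad Q_{k,0}=\top,\qquad Q_{k,i}=Q_{k,i-1}\fus P_{k,i}.
\]
Fix $k\leqslant N$. For $i=0,\ldots,N$ we prove the two formulas
\begin{equation}\label{invariant}
Q_{k+1,i}\leqslant Q_{k,i},\qquad(Q_{k+1,i}\leqslant Q_{k,i}\fus U)\vee(R_{k,i}\leqslant V_k).
\end{equation}
For $i=0$ they are immediate, as $R_{k,0}=V_k$. The passage from $i-1$ to $i$, with side premises $V_{k+1}\leqslant V_k$ and $V_k\leqslant U$, consists of instances of two fixed rules. We check that these are valid.

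We have $P_{k+1,i}\leqslant P_{k,i}$. So the first formula, and the first disjunct of the second formula, pass from $i-1$ to $i$. Suppose instead that $R_{k,i-1}\leqslant V_k$. Then either $R_{k,i}\leqslant V_k$, and we are done, or $W_{k,i}\leqslant V_k$. In the latter case $A_i\leqslant V_k$, so $P_{k,i}$ has value $1$. Also $(A_i\supset V_{k+1})\leqslant V_k\leqslant U$, so $P_{k+1,i}$ has the value of $U$. Together with $Q_{k+1,i-1}\leqslant Q_{k,i-1}$, this gives $Q_{k+1,i}\leqslant Q_{k,i}\fus U$.

For $i=N$, the last disjunct in~\eqref{invariant} forces $V_k$, and hence $U$, to have value $1$. One more valid rule therefore yields $Q_{k+1,N}\leqslant Q_{k,N}\fus U$. All this takes $O(N)$ steps for each $k$.

Chaining these formulas gives $Q_{N+1,N}\leqslant U^{N+1}$. On the other hand, $U\leqslant P_{N+1,i}$ for all $i$, so $U^N\leqslant Q_{N+1,N}$ follows in $O(N)$ steps. Hence we have proved $U^N\leqslant U^N\fus U$. Finally, the rule $\neg X\leqslant X,\ X\leqslant X\fus U\,/\,U$ is valid: its first premise makes the value of $X$ positive, and $0<a\leqslant a\fus b$ implies $b=1$ in both logics. With~\eqref{positive}, it yields $U$.
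\end{proof}

\begin{theorem}\label{upper}
Let $\Fr$ contain $\Luk_\infty$ or $\Pi$ and be closed under cases. If $G$ has an $\Fr_\vee$ derivation from $\Sigma$ in $n$ steps, then it has an $\Fr$ derivation from $\Sigma$ in $O(n^2)$ steps.
\end{theorem}
\begin{proof}
Let the sequents be $\Gamma_l\Rightarrow D_l$ for $l=1,\ldots,n$. Let $A_1,\ldots,A_N$, where $1\leqslant N\leqslant n$, include the formulas of all initial sequents. Every $\Gamma_l$ consists of some of these formulas. Let $C_l$ be the conjunction of $\Gamma_l$, or $\top$ if $\Gamma_l$ is empty.

We first prove some implications between the $C_l$. Suppose that sequent $j$ is used to infer sequent $l$. If it is a minor premise of $\vee_e$ from which $A$ is discharged, we prove $(C_l\wedge A)\supset C_j$. Otherwise we prove $C_l\supset C_j$. In both cases every conjunct on the right occurs on the left. So $O(N)$ steps suffice: derive the implications to all subconjunctions of the left side from the top down, and then assemble the right side from the bottom up. The total cost is $O(nN)$. We also derive $C_n$ from $\Sigma$, and we apply Lemma~\ref{ladder}.

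It remains to derive $V_{k+1}$ from $V_k$ in $O(n)$ steps for each $k\leqslant N$, because $V_0$ has been proved and $V_{N+1}=G$. Write $V=V_{k+1}$ and extract all $W_{k,i}$ from $V_k$. For $l=1,\ldots,n$ we derive
\begin{equation}\label{translation}
D_l\vee(C_l\supset V)
\end{equation}
in $O(1)$ steps each.

For an initial sequent $\{A_i\}\Rightarrow A_i$, formula~\eqref{translation} is $W_{k,i}$. For an inference of $\Fr$, the implications $C_l\supset C_j$ give $D_j\vee(C_l\supset V)$ for each of its premises $j$. Closure under cases then gives~\eqref{translation}. For $\vee_e$, the prepared implications give
\[
(A\vee B)\vee(C_l\supset V),\qquad D_l\vee((C_l\wedge A)\supset V),\qquad D_l\vee((C_l\wedge B)\supset V).
\]
Formula~\eqref{translation} follows by a valid rule: if, say, $A$ has value $1$, then $C_l\wedge A$ and $C_l$ have the same value.

At the end we have $G\vee(C_n\supset V)$, $C_n$ and $G\supset V$, from which $V$ follows.
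\end{proof}

\subsection{The hard derivations}
Fix $d\geqslant1$ and put $m=2^d$. We use a graph with disjoint layers $L_0,\ldots,L_d$, where $|L_i|=2^{i+12}$. It has $O(m)$ nodes. The nodes of $L_d$ are called \emph{leaves}, and one node $o\in L_0$ is fixed as the root. Every $u\in L_i$ with $i<d$ has a set of successors $S(u)\subseteq L_{i+1}$. We write $S(X)=\bigcup_{u\in X}S(u)$.

\begin{lemma}\label{expander}
The successors can be chosen so that $|S(u)|\leqslant16$ for all $u$, and $|S(X)|\geqslant12|X|$ whenever $i<d$, $X\subseteq L_i$ and $|X|\leqslant2^{i+1}$.
\end{lemma}
\begin{proof}
Fix $i$ and let $M=|L_{i+1}|$. For each $u\in L_i$ draw $16$ successors independently and uniformly. If a set of size $x$ has fewer than $12x$ successors, then at least $4x$ of its $16x$ draws repeat an earlier one. This has probability at most $2^{16x}(16x/M)^{4x}$. There are at most $(eM/x)^x$ sets of size $x$, and $x/M\leqslant2^{-12}$. So the probability of failure is at most
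\[
\sum_{x=1}^{2^{i+1}}\bigl(e\,2^{32}(x/M)^3\bigr)^x\leqslant\sum_{x\geqslant1}(e/16)^x<1.\qedhere
\]
\end{proof}

Fix such a graph. A \emph{selection} is a family of pairwise distinct nodes $u_{i,j}\in L_i$, for $0\leqslant i\leqslant d$ and $0\leqslant j<2^i$, such that $u_{0,0}=o$ and $u_{i+1,2j},u_{i+1,2j+1}\in S(u_{i,j})$. In other words, it is an ordered complete binary tree inside the graph. We denote its leaves by $\ell_j=u_{d,j}$ for $0\leqslant j<m$.

\begin{lemma}\label{avoid}
For any sets $Z_0,\ldots,Z_{m-1}\subseteq L_d$ of size at most $m$ each, there is a selection with $\ell_j\notin Z_j$ for all $j$.
\end{lemma}
\begin{proof}
Put $B_{d,j}=Z_j$. For $i<d$, let $B_{i,j}$ consist of those $u\in L_i$ which have at least $8$ successors in $B_{i+1,2j}$ or at least $8$ successors in $B_{i+1,2j+1}$.

Suppose that $B\subseteq L_{i+1}$ has size at most $2^{i+1}$, and let $X$ be the set of nodes with at least $8$ successors in $B$. Every $X'\subseteq X$ of size at most $2^{i+1}$ satisfies $12|X'|\leqslant|S(X')|\leqslant|B|+8|X'|$, and so $|X'|\leqslant2^{i-1}$. It follows that $|X|\leqslant2^{i-1}$. In particular, $X$ is empty if $i=0$. By downward induction, $|B_{i,j}|\leqslant2^i$ for all $i,j$, and $B_{0,0}=\varnothing$.

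We now choose $u_{i,j}\notin B_{i,j}$ layer by layer, starting with $o$. Once layer $i$ is chosen, we need distinct representatives of the sets
\[
S(u_{i,j})\setminus B_{i+1,2j+r}\qquad(0\leqslant j<2^i,\ r=0,1).
\]
Each of these omits at most $7$ elements of $S(u_{i,j})$. Take any subfamily, and let $X$ be the set of nodes $u_{i,j}$ involved in it. The subfamily has at most $2|X|$ members, while its union has at least $|S(X)|-7|X|\geqslant5|X|$ elements. Hall's theorem provides the representatives.
\end{proof}

\begin{definition}\label{premises}
Let $G_m$ be the variable $p^2_o$. The set $\Sigma_m$ consists of $p^0_o$ and the following formulas, in which all indexed letters are distinct variables. For each node $u$ which is not a leaf, each $r\in\{0,1\}$ and each $w\in S(u)$:
\begin{gather}
p^r_u\supset\bigvee_{w'\in S(u)}(q^r_{uw'}\wedge p^0_{w'}),\label{down}\\
(q^r_{uw}\wedge p^2_w)\supset p^{r+1}_u.\label{up}
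\end{gather}
For each leaf $u$:
\begin{gather}
p^0_u\supset(x_u\supset y_u),\label{in}\\
(sx_u\supset sy_u)\supset p^2_u.\label{out}
\end{gather}
\end{definition}

Thus $\Sigma_m$ has $O(m)$ formulas of bounded length. To get from $p^0_u$ to $p^2_u$ one passes through two successors of $u$ in turn, and the premises leave open which two.

\begin{lemma}\label{short}
If $\Fr$ is $\HL^s$ or $\HP^s$, then $G_m$ has an $\Fr_\vee$ derivation from $\Sigma_m$ in $O(m)$ steps.
\end{lemma}
\begin{proof}
From $\Gamma\Rightarrow A$ and $\Delta\Rightarrow B$ we obtain $\Gamma\cup(\Delta\setminus\{A\})\Rightarrow B$ in $O(1)$ steps, by applying $\vee_e$ to $A\vee A$. Call this a cut. Write $A\Rrightarrow B$ for any sequent $\Gamma\Rightarrow B$ with $\Gamma\subseteq\Sigma_m\cup\{A\}$. Starting from the leaves, we derive $p^0_u\Rrightarrow p^2_u$ for every node $u$ in $O(1)$ new steps.

For a leaf, use~\eqref{in}, the rule $A\supset B/sA\supset sB$ and~\eqref{out}. For any other node $u$, let $r\in\{0,1\}$ and $w\in S(u)$. The sequent already derived for $w$, a cut, the rules for $\wedge$ and~\eqref{up} give $q^r_{uw}\wedge p^0_w\Rrightarrow p^{r+1}_u$. Then~\eqref{down} and at most $16$ applications of $\vee_e$ give $p^r_u\Rrightarrow p^{r+1}_u$. A cut joins the sequents for $r=0$ and $r=1$.

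Since $p^0_o\in\Sigma_m$, the sequent for $o$ is the required one.
\end{proof}

Apart from premises, each sequent of this derivation has at most one assumption. The lower bound will therefore not come from the cost of handling many assumptions at once.

\subsection{The lower bound for the logics with a hedge}
We first isolate the combinatorial part of the argument.

\begin{lemma}\label{criterion}
Let $\Fr$ be a Frege system, $\Sigma$ a set of formulas and $G$ a formula. Suppose that some inferences of $\Fr$ are labelled with one leaf each. Suppose also that for every selection there are sets of formulas $F_0\subseteq\ldots\subseteq F_{m-1}$ such that
\begin{enumerate}
\item[(i)] $\Sigma\subseteq F_0$ and $G\notin F_{m-1}$;
\item[(ii)] if $A\vee B\in F_j$, then $A\in F_j$ or $B\in F_j$;
\item[(iii)] $F_j$ is closed under all inferences, axioms included, except possibly those labelled $\ell_j$.
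\end{enumerate}
Then every $\Fr_{n\vee}$ derivation of $G$ from $\Sigma$ contains more than $m^2$ applications of labelled inferences.
\end{lemma}
\begin{proof}
List the steps of the derivation in their natural order, writing each application of $\vee_{ne}$ as its right branch, then its left branch, then its conclusion. Assume that at most $m^2$ steps are labelled. Divide these into consecutive blocks numbered $0,\ldots,m-1$, each with at most $m$ steps. Let $Z_j$ be the set of labels in block $j$. Take a selection as in Lemma~\ref{avoid}, together with its sets $F_j$.

For each $j$ we search for a step $\tau_j$. Consider a nested derivation whose premises lie in $F_j$ and whose conclusion does not; by~(i), the given derivation is one. Take its first member outside $F_j$. If this member is obtained by $\vee_{ne}$ from $A\vee B$, continue in the left branch if $A\in F_j$, and in the right branch otherwise. By~(ii), the premises of that branch lie in $F_j$, and its conclusion does not. The search ends at an inference $\tau_j$ of $\Fr$ which leads out of $F_j$. By~(iii), its label is $\ell_j$.

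We claim that $\tau_{j+1}$ does not precede $\tau_j$. Consider the first point at which the two searches differ, if there is one. Since $F_j\subseteq F_{j+1}$, there are two possibilities. Either the search for $j+1$ takes a later member of the current sequence, or it enters a left branch while the search for $j$ enters the right one. In both cases it ends later in the list.

Let $b_j$ be the number of the block containing $\tau_j$. Then $0\leqslant b_0\leqslant\ldots\leqslant b_{m-1}$, and $b_j\neq j$ because $\ell_j\notin Z_j$. By induction, $b_j>j$ for all $j$. This is impossible for $j=m-1$.
\end{proof}

The sets $F_j$ will come from a valuation. Suppose that we are given a selection and values $1>e_0>\ldots>e_m$ in a linearly ordered algebra. For the selected nodes put
\begin{equation}\label{valuation}
v(p^r_{u_{i,j}})=e_{(j+r/2)2^{d-i}},\qquad v(q^r_{uw})=1\ \text{ if }u=u_{i,j}\text{ and }w=u_{i+1,2j+r}.
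\end{equation}
For leaves only $p^0$ and $p^2$ occur, so all indices are integers. Give all other $p$- and $q$-variables of $\Sigma_m$ the value $e_m$. Then
\[
v(p^0_o)=e_0,\qquad v(G_m)=e_m,\qquad v(p^0_{\ell_j})=e_j,\qquad v(p^2_{\ell_j})=e_{j+1}.
\]
Moreover, all premises~\eqref{down} and~\eqref{up} have value $1$. Indeed, if $u=u_{i,j}$ and $w=u_{i+1,2j+r}$, then $v(p^0_w)=v(p^r_u)$ and $v(p^2_w)=v(p^{r+1}_u)$. In every remaining instance the antecedent has the least assigned value $e_m$.

\begin{theorem}\label{lower}
Let $\Fr$ be $\HL^s$ or $\HP^s$, and let $m=2^d$. Then $G_m$ has an $\Fr_\vee$ derivation from $\Sigma_m$ in $O(m)$ steps, but every $\Fr$ or $\Fr_{n\vee}$ derivation of $G_m$ from $\Sigma_m$ applies MON more than $m^2$ times.
\end{theorem}
\begin{proof}
By Lemma~\ref{short}, it suffices to verify the hypotheses of Lemma~\ref{criterion}.

\emph{Labels.} Choose distinct reals $c_u\in(0,1)$ for the leaves $u$. Let $v_0$ be the real valuation which interprets $s$ as the identity, gives $x_u$ and $y_u$ the value $c_u$, and gives all other variables the value $1$. An instance of MON with premise $(A\supset B)\vee C$ is labelled $u$ if $v_0(A)=c_u$. No other inferences are labelled. Now fix a selection.

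\emph{The algebra.} Order the field $K=\mathbb{R}(t)$ so that $t$ is a positive infinitesimal. For $a\in[0,1]_K$, let $\st(a)$ be the real number infinitely close to $a$. In the \L{}ukasiewicz case our algebra is $[0,1]_K$. In the product case it is $\{0\}\cup\{a\in[0,1]_K:\st(a)>0\}$. The operations are given by the same formulas as over the reals. Both sets are closed under the respective operations, and $\st$ preserves these operations. The axioms of $\HL$ or $\HP$ remain valid, since their validity is a universal statement about the real ordered field and $K$ embeds in a real closed field.

Put $\varepsilon_j=t^{m+1-j}$ and $e_j=1-\varepsilon_j$ for $0\leqslant j\leqslant m$. Thus $\varepsilon_j$ is infinitely smaller than $\varepsilon_{j+1}$. Write $a\lesssim b$ if $a\leqslant Mb$ for some positive integer $M$. For $j<m$, call $a$ \emph{$j$-shifted} if $\st(a)=c_{\ell_j}$ and $\varepsilon_j\lesssim c_{\ell_j}-a$. Since the leaves $\ell_j$ are distinct, this happens for at most one $j$. Define
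\[
s(a)=\begin{cases}a-\varepsilon_{j+1}&\text{if $a$ is $j$-shifted,}\\ a&\text{if $a$ is not $j$-shifted for any $j$.}\end{cases}
\]
Then $\st(s(a))=\st(a)$, $s(a)\leqslant a$ and $s(1)=1$. Among the elements with standard part $c_{\ell_j}$, the $j$-shifted ones form a lower set. Hence $s$ is non-decreasing.

\emph{The valuation.} Extend~\eqref{valuation} by $v(x_u)=c_u$ and $v(y_u)=c_u\fus v(p^0_u)$, and give the value $1$ to all variables outside $\Sigma_m$. By induction, $\st(v(A))=v_0(A)$ for every formula $A$. Put
\[
F_j=\{A:1-v(A)\lesssim\varepsilon_j\}.
\]
These sets increase with $j$ and satisfy~(ii).

\emph{Condition (i).} We have $p^0_o\in F_0$ and $G_m\notin F_{m-1}$. We show that the other premises have value $1$. This is already known for~\eqref{down} and~\eqref{up}. It holds for~\eqref{in} because $v(x_u\supset y_u)=v(p^0_u)$. If the leaf $u$ is not selected, then $s$ fixes $v(x_u)$ and $v(y_u)$, so both sides of~\eqref{out} have value $e_m$.

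If $u=\ell_j$, then $c_u-v(y_u)$ equals $\varepsilon_j$ or $c_u\varepsilon_j$, depending on the logic. So $v(y_u)$ is $j$-shifted, while $s$ fixes $v(x_u)$. Thus $v(sx_u)-v(sy_u)\geqslant\varepsilon_{j+1}$. In both logics $a\supset b$ is at most $1-(a-b)$ for $a>b$. Therefore $v(sx_u\supset sy_u)\leqslant e_{j+1}=v(p^2_u)$, as required.

\emph{Condition (iii).} All axioms have value $1$. Further,
\begin{equation}\label{difference}
A\supset B\in F_j\quad\text{iff}\quad v(A)-v(B)\lesssim\varepsilon_j.
\end{equation}
In the product case this uses the fact that non-zero elements have positive standard part. By~\eqref{difference}, $F_j$ is closed under modus ponens.

Consider an instance of MON whose premise $(A\supset B)\vee C$ lies in $F_j$ and which is not labelled $\ell_j$. If $C\in F_j$, its conclusion is in $F_j$. Otherwise put $a=v(A)$ and $b=v(B)$. Then $a-b\lesssim\varepsilon_j$ and $\st(a)\neq c_{\ell_j}$, and we need $s(a)-s(b)\lesssim\varepsilon_j$.

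For $a\leqslant b$ this follows from monotonicity. Let $a>b$, so that $\st(a)=\st(b)$. Then $s(a)-s(b)=a-b$, unless for some $i$ the element $b$ is $i$-shifted and $a$ is not. In that case $i\neq j$, because $\st(a)=c_{\ell_i}$. If $i>j$, then $a-b$ is infinitely smaller than $\varepsilon_i$, so $a$ would be $i$-shifted too. Hence $i<j$, and $s(a)-s(b)=a-b+\varepsilon_{i+1}\lesssim\varepsilon_j$.
\end{proof}

\begin{corollary}
Let $\Fr$ be any Frege system with the same consequence relation as $\HL^s$ or $\HP^s$. Turning an $n$-step $\Fr_\vee$ derivation from premises into an $\Fr$ derivation takes $\Theta(n^2)$ steps in the worst case. The same holds for turning it into an $\Fr_{n\vee}$ derivation.
\end{corollary}
\begin{proof}
Systems with the same consequence relation derive each other's rules, so passing between them changes all step counts by a constant factor. Apply Theorem~\ref{upper}, and apply Theorem~\ref{lower} with the largest $m$ for which the short derivation has at most $n$ steps.
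\end{proof}

\section{Proofs without premises}\label{nopremises}
Simulation is defined in~\cite{K} for proofs of theorems. The quadratic bound of Theorem~\ref{upper} is optimal in that sense too, although our example needs one more connective. Let $\Fr^\Box$ extend $\Fr$ with a unary connective $\Box$ and the axiom $\neg\Box A\vee A$. No rules are added, so $\Box$ need not be truth-functional.

\begin{theorem}
Let $\Fr$ be $\HL^s$ or $\HP^s$. Every formula with an $n$-step $\Fr^\Box_\vee$ proof has an $\Fr^\Box$ proof in $O(n^2)$ steps. Some such formulas require $\Omega(n^2)$ steps in both $\Fr^\Box$ and $\Fr^\Box_{n\vee}$.
\end{theorem}
\begin{proof}
Adding an axiom preserves closure under cases, so Theorem~\ref{upper} gives the upper bound.

Let $H$ be the conjunction of $\Sigma_m$, and let $T_m=\neg\Box H\vee G_m$. Lemma~\ref{short} and $O(m)$ conjunction eliminations and cuts give $\{H\}\Rightarrow G_m$. Applying $\vee_e$ to the axiom $\neg\Box H\vee H$, we obtain a proof of $T_m$ in $O(m)$ steps.

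For the lower bound, repeat the proof of Theorem~\ref{lower}, treating every formula $\Box A$ as a variable. In both $v$ and $v_0$, give it the value $1$ if $A$ is $H$ and the value $0$ otherwise. The axiom $\neg\Box H\vee H$ then has value $v(H)=e_0$, and all other instances of the new axiom have value $1$. So they all belong to $F_0$. Since $v(T_m)=e_m$, Lemma~\ref{criterion} applies with $\Sigma=\varnothing$ and $G=T_m$.
\end{proof}

\section{Generalisation to a non-commutative logic}\label{noncomm}
The hedge can be dispensed with if strong conjunction is not commutative. A \emph{psMTL-chain} is a bounded chain with an associative multiplication whose unit is the top element $1$, and with two implications satisfying
\[
a\cdot b\leqslant c\quad\text{iff}\quad a\leqslant b\supset c\quad\text{iff}\quad b\leqslant a\rightsquigarrow c.
\]
The logic of these chains is $\mathrm{psMTL}^r$~\cite{Haj2}. We use the following properties of its Frege system. Its axioms are valid in all psMTL-chains. Its other rules are modus ponens for the two implications and the rules $A\supset B/A\rightsquigarrow B$ and $A\rightsquigarrow B/A\supset B$, which we call IMP. Introduction and elimination of $\wedge$ and introduction of $\vee$ are derivable in it.

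Let $\Sigma'_m$ be $\Sigma_m$ with~\eqref{out} replaced by $(x_u\rightsquigarrow y_u)\supset p^2_u$.

\begin{theorem}
Let $\Fr$ be a Frege system with the properties just listed. Then $G_m$ has an $\Fr_\vee$ derivation from $\Sigma'_m$ in $O(m)$ steps, but every $\Fr$ or $\Fr_{n\vee}$ derivation of $G_m$ from $\Sigma'_m$ applies IMP more than $m^2$ times.
\end{theorem}
\begin{proof}
The short derivation is that of Lemma~\ref{short}, with IMP at the leaves. For the lower bound, fix a selection.

Let $E$ be the free abelian group with basis $\delta_\rho$ ($\rho\in\mathbb{Q}$), ordered by the sign of the non-zero coefficient with the largest index. Let $E_j$ be the convex subgroup generated by the $\delta_\rho$ with $\rho\leqslant j$. For $u=\ell_i$, choose an order automorphism of $\mathbb{Q}$ which is the identity outside $(i-1,i+1)$ and sends $i-\frac12$ to $i+\frac12$. Let $f_u$ be the induced automorphism of the ordered group $E$. For the other leaves let $f_u$ be the identity. Then $f_u(E_j)=E_j$ for every integer $j$ with $0\leqslant j<m$ and $u\neq\ell_j$.

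Our chain consists of the following \emph{classes}, in increasing order:
\begin{itemize}
\item $\{0\}$;
\item for each leaf $u$, in a fixed order, the class $\{[u,a]:a\in E\}$;
\item a singleton $\{\mu\}$;
\item the top class $\{\langle a\rangle:a\in E,\ a\geqslant0\}$.
\end{itemize}
Within a class, a larger $a$ gives a smaller element, so $1=\langle0\rangle$. Put
\[
\langle a\rangle\cdot\langle b\rangle=\langle a+b\rangle,\qquad\langle b\rangle\cdot[u,a]=[u,a+b],\qquad[u,a]\cdot\langle b\rangle=[u,a+f_u^{-1}(b)].
\]
Let multiplication by $\langle b\rangle$ on either side fix $0$ and $\mu$, and let any two elements outside the top class have product $0$. This multiplication is monotone. It is associative because the left and right actions of the top class commute and preserve all classes.

Both implications from $X$ to $Y$ equal $1$ if $X\leqslant Y$. For $X>Y$ they exist as well, and there are four cases.
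\begin{enumerate}
\item If $X=\langle a\rangle$ and $Y=\langle b\rangle$, both equal $\langle b-a\rangle$.
\item If $X=[u,a]$ and $Y=[u,b]$, then $X\supset Y=\langle b-a\rangle$ and $X\rightsquigarrow Y=\langle f_u(b-a)\rangle$.
\item If $X$ is in the top class and $Y$ is not, both lie in the class of $Y$, since multiplication by $X$ on either side permutes that class.
\item If $X\leqslant\mu$ and $Y$ is in a lower class than $X$, both equal $\mu$.
\end{enumerate}
So we have a psMTL-chain in which the class of the result of each operation depends only on the classes of the arguments.

Use~\eqref{valuation} with $e_j=\langle\delta_{j-1/2}\rangle$. Put $v(x_u)=[u,0]$ and $v(y_u)=[u,a]$, where $v(p^0_u)=\langle a\rangle$, and give all other variables the value $1$. By case~2, $v(x_u\supset y_u)=v(p^0_u)$ and $v(x_u\rightsquigarrow y_u)=v(p^2_u)$ for every leaf $u$. Hence all premises except $p^0_o$ have value $1$. The sets
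\[
F_j=\{A:v(A)=\langle a\rangle\text{ for some }a\in E_j\}
\]
therefore satisfy (i) and (ii) of Lemma~\ref{criterion}. They contain the axioms and are closed under modus ponens.

For every formula $A$, the class of $v(A)$ does not depend on the selection. We may thus label an inference between $A\supset B$ and $A\rightsquigarrow B$ with $u$ when $v(A)$ lies in the class of $u$. One of these two formulas can belong to $F_j$ without the other only in case~2, and only if $f_u(E_j)\neq E_j$. Then the label is $\ell_j$. This proves~(iii), and Lemma~\ref{criterion} applies.
\end{proof}

\section{Conclusion and future work}\label{conclusion}
The simulation of the general disjunction elimination rule extends from finite-valued \L{}ukasiewicz logics to all Frege systems which contain $\Luk_\infty$ or $\Pi$ and are closed under cases. In this class its optimal cost is $\Theta(n^2)$ steps. For derivations from premises the worst case is reached with a single hedge, and there the general rule is also quadratically faster than the nested one.

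The following questions are not settled by our arguments.
\begin{enumerate}
\item Is there a superlinear lower bound on the number of steps for $\Luk_\infty$, $\Pi$ or $\Luk_k$ in their original languages? Our sets $F_j$ are all closed under modus ponens, so the same construction gives nothing there.
\item Does the quadratic lower bound hold for proofs without premises in $\HL^s$ and $\HP^s$ themselves?
\item Is $O(n^2)$ also an upper bound for $\mathrm{psMTL}^r$? Lemma~\ref{ladder} relies on a cancellation law which fails in that logic.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AJ} A.~Akbar Tabatabai and R.~Jalali. Proof complexity of linear logics. arXiv:2601.22393, 2026.
\bibitem{AGP} A.~Atserias, N.~Galesi and P.~Pudl\'ak. Monotone simulations of non-monotone proofs. \emph{Journal of Computer and System Sciences}, 65:626--638, 2002.
\bibitem{BB} M.L.~Bonet and S.R.~Buss. The deduction rule and linear and near-linear proof simulations. \emph{Journal of Symbolic Logic}, 58:688--709, 1993.
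\bibitem{Buss} S.R.~Buss. Some remarks on lengths of propositional proofs. \emph{Archive for Mathematical Logic}, 34:377--394, 1995.
\bibitem{CN} P.~Cintula and C.~Noguera. The proof by cases property and its variants in structural consequence relations. \emph{Studia Logica}, 101:713--747, 2013.
\bibitem{CR} S.A.~Cook and R.A.~Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic}, 44:36--50, 1979.
\bibitem{EGN} F.~Esteva, L.~Godo and C.~Noguera. A logical approach to fuzzy truth hedges. \emph{Information Sciences}, 232:366--385, 2013.
\bibitem{Haj} P.~H\'ajek. \emph{Metamathematics of Fuzzy Logic}. Kluwer, 1998.
\bibitem{Haj2} P.~H\'ajek. Observations on non-commutative fuzzy logic. \emph{Soft Computing}, 8:38--43, 2003.
\bibitem{Hru} P.~Hrube\v{s}. A lower bound for intuitionistic logic. \emph{Annals of Pure and Applied Logic}, 146:72--90, 2007.
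\bibitem{Jal} R.~Jalali. Proof complexity of substructural logics. \emph{Annals of Pure and Applied Logic}, 172, 2021. arXiv:2006.09705.
\bibitem{Jer} E.~Je\v{r}\'abek. A simplified lower bound for implicational logic. arXiv:2303.15090, 2023.
\bibitem{KK} D.J.~Kleitman and D.J.~Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. \emph{Journal of Combinatorial Theory, Series A}, 21:129--136, 1976.
\bibitem{K} D.~Kozhemiachenko. Generalisation of proof simulation procedures for Frege systems by M.L.~Bonet and S.R.~Buss. \emph{Journal of Applied Non-Classical Logics}, 28, 2018. arXiv:2403.09119.
\bibitem{Pin} M.S.~Pinsker. On the complexity of a concentrator. In \emph{7th International Teletraffic Congress}, 1973.
\end{thebibliography}
\end{document}
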